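# Scalar-on-Function Local Regression under Outliers: A Sharp Threshold over All Translation-Invariant Semi-Metrics for Gaussian Curves

Claude

*Autonomous unpublished manuscript*

**Abstract:** Local predictors such as relative error regression are recommended for functional data because they should resist outlying responses. We determine how much of a curve they can use while remaining resistant, optimizing over every nonrandom translation-invariant kernel or semi-metric, with no convexity or smoothness. The curves are Gaussian and satisfy a weak dependence bound, the curve at which we predict is independent of the sample, and there are k neighbors among n observations, with k → ∞ and k/n → 0. For rules that match d principal scores, the critical size is n/k = d^{d/4}. If n/k = d^{θd} with θ < 1/4, altering a fraction exp(−d^{1−4θ+o(1)}) of the responses controls almost all predictions of every such rule, and the exponent 1 − 4θ is optimal. If θ > 1/4, a projection rule keeps almost all its neighbors when any o(n) observations are replaced. For polynomially decaying eigenvalues, we find the smallest neighborhood radius compatible with resistance, with its exact constant. The principal component semi-metric with 4 log(n/k)/log log(n/k) components attains it.

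**Keywords:** relative error regression; functional data; semi-metric; kernel method; nearest neighbors; breakdown; Gaussian measure

**MSC:** 62R10; 62G08; 62G35

## 1. Introduction

The subject of this work is the robustness of local prediction from a functional regressor. Kernel estimation under the relative squared error was studied by Jones et al. [1] and extended to functional data by Demongeot et al. [2]. Chikr Elmezouar et al. [3] treated the kernel and k-nearest neighbor (kNN) versions for quasi-associated Hilbertian series, and presented insensitivity to outliers as their main advantage. The same aim motivates functional M-regression [4]. All these methods change the loss inside a neighborhood. They can therefore succeed only if observations that are rare in the sample are also rare in a typical neighborhood.

In a fixed dimension, this property follows from the cone lemma of Stone [5]. In high dimension, a few points, called hubs, may be neighbors of very many others; see Newman et al. [6] and Radovanović et al. [7]. For Gaussian measures and balls of the Hilbert norm, Preiss et al. [8] showed that the density theorem can fail everywhere, and Wang et al. [9] recently characterized the spectra for which it holds. Dereich [10] and Dereich and Lifshits [11] estimated the mass of randomly centered balls. Györfi et al. [12] expressed kNN consistency through the law of a selected neighbor, and asked how this law behaves for functional predictors. Vartanian et al. [13] observed empirically that dimension reduction protects kNN against corrupted data.

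The Gaussian results just cited concern a given norm. In functional statistics, however, the semi-metric is a tuning parameter, and a good choice of it is the standard answer to high dimension [14]. We therefore ask whether *some* choice makes local prediction both accurate and resistant.

We answer this question for Gaussian curves, over all nonrandom kernels and semi-metrics that depend on the difference of two curves. They may change with n and need only be measurable. Under the sampling conditions of Section 3, matching d scores without creating hubs requires n/k ≥ d^{(1/4−o(1))d}, and the constant 1/4 is sharp. For polynomial spectra, it follows that every rule with the usual neighborhood radius is controlled by a fraction (k/n)^c of the responses. It also follows that a principal component (PCA) semi-metric has asymptotically the smallest radius among resistant rules. The main tool is an inequality for arbitrary bounded kernels on Gaussian space (Lemma 2), proved by a reflection and a volume-expanding flow.

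Section 2 defines the rules. Section 3 establishes the threshold, and Section 4 applies it to the choice of the semi-metric. Section 5 concludes. The lemmas and corollaries are proved in Appendix A.

## 2. The Model and Its Local Estimators

Let μ be a centered Gaussian law on a separable Hilbert space 𝓗, with covariance eigenvalues λ₁ ≥ λ₂ ≥ … > 0 and eigenbasis (e_j). Put

$$\xi_j(x)=\lambda_j^{-1/2}\langle x,e_j\rangle,\qquad S_p(x)=\sum_{j\le p}\xi_j(x)^2 .$$

Under μ, the scores ξ_j are independent standard normal variables. We observe a stationary sample (X_i, Y_i), i ≤ n, with X_i ∼ μ and Y_i > 0. We predict at a curve X ∼ μ that is independent of the sample. The relative error regression and its local estimator are

$$R(x)=\frac{\mathbb E[Y_1^{-1}\mid X_1=x]}{\mathbb E[Y_1^{-2}\mid X_1=x]},\qquad \widehat R(x)=\frac{\sum_i W_i(x)Y_i^{-1}}{\sum_i W_i(x)Y_i^{-2}}. \tag{1}$$

A *rule* is a sequence of weights of one of the following two types.

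- **Kernel rule.** For a nonrandom Borel function K_n : 𝓗 → [0,1], let W_i(x) = K_n(x−X_i)/Σ_j K_n(x−X_j), with 0/0 = 0. We write f_n(x) = ∫K_n(x−z)μ(dz), and k denotes a median of nf_n(X).
- **kNN rule.** For a nonrandom Borel function q_n : 𝓗 → [0,∞), the neighbors of x are the k curves with the smallest values of q_n(x−X_i), ties being broken by index. The weights are measurable functions of x and the curves. They sum to one, vanish outside the neighbors, and satisfy 0 ≤ W_i ≤ C/k.

These include the weights of [3], the L^p and uniform norms, and the derivative and projection semi-metrics. Throughout, c and C are positive constants that may change, the index n is often omitted, and

$$\Lambda=\log(n/k).$$

We say that *almost all neighbors* have a property if the total weight Σ W_i(X) of the indices having it tends to 1 in probability. We use three such properties.

1. A rule has **radius** h if almost all neighbors satisfy ‖X−X_i‖ ≤ h.
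2. It has **resolution** d if, for some integers p with d ≤ p = O(d), almost all neighbors satisfy
$$S_p(X-X_i)\le 2(p-d). \tag{2}$$
3. Nonrandom Borel sets A_n are **hub sets** if μ(A_n) → 0 and almost all neighbors belong to A_n.

For two independent curves, the left side of (2) is about 2p. It is about 2(p−d) if d scores agree and the others are independent. Resolution d thus means that the equivalent of d scores is matched.

Finally, suppose that m pairs are replaced by arbitrary pairs, chosen with knowledge of the sample but independently of X. A kNN rule **resists** m outliers if, for every such replacement, all but o_P(k) of the original neighbors of X are unaltered and remain neighbors.

## 3. The Threshold for Resistance

We use the following conditions.

**(H1)** For every Borel g : 𝓗 → [0,1], Var(Σ_{i≤n} g(X_i)) ≤ Cn 𝔼g(X)².

**(H2)** k → ∞ and k/n → 0.

**(H3)** For a kernel rule, nf_n(X) → ∞ in probability. For a kNN rule, q_n(x−X₁) has an atomless law for μ-almost every x.

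**Comments on the conditions.** Condition (H1) holds for independent curves, and more generally when the maximal correlations between X₁ and X_{1+i} are summable in i. An example is the Gaussian autoregression whose scores are independent AR(1) series with coefficients bounded in modulus by a constant below 1 ([15], Chapter 10). We do not derive (H1) from quasi-association alone. It is used only through Chebyshev's inequality:

$$\mathbb P\Big(\sum_i g(X_i)<\tfrac34\,n\mathbb Eg(X)\Big)\le \frac{C}{n\mathbb Eg(X)}. \tag{3}$$

Conditions (H2) and (H3) require small but well-populated neighborhoods, and exclude atoms of the distance.

**Theorem 1.** *Consider any rule satisfying (H1)–(H3). Let 0 < d ≤ p, with p an integer, be sequences such that*

$$G:=\frac{d^4}{p^2(\Lambda+d)}\Big(\frac kn\Big)^{4/d}\longrightarrow\infty .$$

*Then there are nonrandom Borel sets A_n with μ(A_n) ≤ 3e^{−c₀G} for large n, where c₀ > 0 is absolute, such that*

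$$\sum_i W_i(X)\,\mathbf 1\{X_i\notin A_n,\ S_p(X-X_i)\le 2(p-d)\}\longrightarrow0\quad\text{in probability}. \tag{4}$$

*In particular, if almost all neighbors satisfy (2), then the A_n are hub sets.*

**Proof of Theorem 1.** For a Borel function K : 𝓗 → [0,1], a real L and t > 0, define

$$V(x)=-\log\int K(x-z)\,\mu(dz), \tag{5}$$

$$A=\{x:\ \min(V(x),V(-x))\le L\}\cup\{x:\ S_p(x)<p-2t\sqrt p\}, \tag{6}$$

$$B=\{(x,z):\ x\notin A,\ z\notin A,\ S_p(x-z)\le2(p-d)\}. \tag{7}$$

We apply Lemmas 1 and 2 below with

$$t=\frac{d\,e^{-\Lambda/d}}{200\sqrt p},\qquad L=\Lambda-\log2-\frac{t^2}4 .$$

Put Γ = t⁴/(Λ+d) = G/200⁴ and η = e^{−Γ/256}. Since t² ≤ d, we have Γ ≤ t². Hence t → ∞ and η → 0.

We first choose K so that

$$\mu(V\ge\Lambda-\log 2)\ge\eta \tag{8}$$

and, with probability tending to 1,

$$W_i(X)\le Ck^{-1}e^{t^2/8}K(X-X_i)\quad\text{for all } i. \tag{9}$$

For a kernel rule, take K = K_n. Then Λ is a median of V, which gives (8). Lemma 1 gives μ(V ≥ Λ+t²/8) ≤ 2e^{−Γ/512}. By (3) and (H3), the denominator of the weights is at least (3/4)ne^{−V(X)} with probability tending to 1. This proves (9).

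For a kNN rule, let r(x) be the largest r with μ{z : q_n(x−z) ≤ r} = 2k/n. Choose a quantile r₀ with ℙ(r(X) ≤ r₀) ≥ 1−η and ℙ(r(X) ≥ r₀) ≥ η, and take K = 1{q_n ≤ r₀}. If r(x) ≥ r₀, then V(x) ≥ Λ − log 2, which gives (8). If r(x) ≤ r₀, then (3) shows that, with probability at least 1 − C/k, all k neighbors satisfy K(x−X_i) = 1. This gives (9).

In both cases, (8) and Lemma 1 yield μ(V ≤ L) ≤ η^{−1}e^{−Γ/128} = η. The chi-square bound of [16] gives μ(S_p < p−2t√p) ≤ e^{−t²} ≤ η. As μ is symmetric, A_n := A has measure at most 3η. Moreover, Lemma 2 gives

$$\iint_B K(x-z)\,\mu(dx)\mu(dz)\le4e^{-\Lambda-t^2/4}+(0.33)^de^{-\Lambda}\le5e^{-\Lambda-t^2/4}.$$

When (9) holds and X ∉ A, the sum in (4) is at most

$$Ck^{-1}e^{t^2/8}\sum_iK(X-X_i)\mathbf 1_B(X,X_i).$$

This variable has expectation at most 5Ce^{−t²/8}, which tends to 0. □

**Lemma 1.** *For any Borel K : 𝓗 → [0,1] and any a < b with b > 0, the function (5) satisfies*

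$$\mu(V\le a)\,\mu(V\ge b)\le\exp\{-(b-a)^2/(8b)\}.$$

**Lemma 2.** *For any Borel K : 𝓗 → [0,1], any real L, any t > 0 and any 0 < d ≤ p, the set (7) satisfies*

$$\iint_B K(x-z)\,\mu(dx)\mu(dz)\le 2e^{-L-t^2/2}+\Big(\frac{66\,t\sqrt p}{d}\Big)^d .$$

The condition V(x) > L alone gives the bound e^{−L}. Lemma 2 gains an exponential factor because the same condition is also imposed at the other end of the pair.

**Corollary 1.** *Suppose that a rule has hub sets A_n and that 𝔼[Y_i^{−2} | X₁,…,X_n] ≤ C. Fix M > 0, and replace Y_i by M whenever X_i ∈ A_n. This alters a fraction O_P(μ(A_n)) of the responses and no curve. Afterwards, R̂(X) → M in probability, and the weighted local median equals M with probability tending to 1.*

For the converse, we consider kNN rules with

$$q_n(u)^2=\sum_{j\le d}w_j\,\xi_j(u)^2,\qquad w_j>0, \tag{10}$$

under two further conditions.

**(K1)** d → ∞ and Λ/d → ∞.

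**(K2)** The geometric mean w̄ of w₁,…,w_d satisfies w̄ ≤ a₀² min_j w_j for a constant a₀.

The choice w_j = 1 always satisfies (K2). The choice w_j = λ_j is the PCA semi-metric. Put

$$\rho=(k/n)^{2/d},\qquad g=d\rho^2=d\,(k/n)^{4/d}.$$

**Theorem 2.** *Under (H1), (H2), (K1) and (K2), almost all neighbors of the rule (10) satisfy*

$$q_n(X-X_i)^2\le24\,\bar w\,d\rho,\qquad S_d(X-X_i)\le24\,a_0^2\,d\rho. \tag{11}$$

*In particular, the rule has resolution (1−o(1))d. It resists any m = o(ne^{−C₁g}) outliers, where C₁ depends only on a₀.*

**Proof of Theorem 2.** We identify a curve with its first d scores, whose law is the standard Gaussian measure γ on ℝ^d. Let Q be the diagonal matrix with entries (w̄/w_j)^{1/2}. Then det Q = 1, ‖Q‖ ≤ a₀ and q_n(u)² = w̄|Q^{−1}u|². For fixed T > 0, put

$$\Omega_T=\{x:\ |x|^2\le2d,\ |Qx|^2\ge\operatorname{tr}Q^2-T\sqrt d\}.$$

Chebyshev's inequality gives γ(Ω_T^c) ≤ 2/d + 2a₀⁴/T².

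Let E(x) be the ellipsoids of Lemma 3 below, and work on the event X ∈ Ω_T. By (3), outside an event of vanishing probability, E(X) contains at least 3k/2 original curves. It then contains all the original neighbors. Letting T → ∞ proves (11).

Let N be the number of removed or inserted curves in E(X). These at most 2m curves are independent of X, so Lemma 3 gives

$$\mathbb E[N\mathbf 1_{\Omega_T}(X)]\le4a\,mk/n=o(k).$$

Each of the k−N nearest original curves remains a neighbor unless it is removed. Thus at least k−2N neighbors are retained. Letting n → ∞ and then T → ∞ completes the proof. □

**Lemma 3.** *Assume (K1) and (K2), and fix T. Put a = 2exp{T² + C₁(1+g)}, with C₁ = C₁(a₀) large enough. For large n, there are ellipsoids E(x) = {z : |Q^{−1}(x−z)| ≤ r(x)}, x ∈ Ω_T, with r continuous and r(x)² ≤ 24dρ, such that*

$$\gamma(E(x))\ge\frac{2k}n,\qquad\sup_{z\in\mathbb R^d}\gamma\{x\in\Omega_T:\ z\in E(x)\}\le\frac{2ak}n .$$

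**Corollary 2.** *Assume (H1) and (H2). Let d → ∞ and Λ/(d log d) → θ ∈ (0,∞).*

*(a) If θ < 1/4, every rule with resolution d that satisfies (H3) has hub sets of measure at most exp(−d^{1−4θ+o(1)}).*

*(b) If θ < 1/4, some kNN rule with resolution d resists n exp(−d^{1−4θ+ε}) outliers for every ε > 0.*

*(c) If θ > 1/4, some kNN rule with resolution d resists any o(n) outliers.*

## 4. Selection of the Semi-Metric

In this section we assume

**(E)** λ_j ∼ c_λ j^{−α}, with c_λ > 0 and α > 1.

Since d! ≥ (d/e)^d, the PCA weights w_j = λ_j then satisfy (K2). We call the corresponding kNN rule the PCA rule with d components.

### 4.1. The Smallest Resistant Radius

Under a Hölder condition such as (D2) of [3], the radius governs the usual bound on the bias. Under (E), the classical small-ball estimate is −log μ(‖x‖ ≤ h) ≍ h^{−2/(α−1)}. Together with (3) and ([11], Theorem 2.1), it shows that kNN in the Hilbert norm has radius O(Λ^{−(α−1)/2}). No resistant rule reaches this order. The exact limit is given by

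$$d_*=\frac{4\Lambda}{\log\Lambda},\qquad h_*^2=\frac{2c_\lambda}{\alpha-1}\,d_*^{\,1-\alpha}.$$

**Theorem 3.** *Assume (H1)–(H3) and (E), and fix ε ∈ (0,1).*

*(a) Every rule with radius O(Λ^{−(α−1)/2}) has hub sets of measure O((k/n)^c) for some c > 0.*

*(b) Every rule with radius (1−ε)h_∗ has hub sets of measure O(exp(−Λ^c)) for some c > 0.*

*(c) The PCA rule with ⌊d_∗⌋ components has radius (1+ε)h_∗ and resists any o(n) outliers.*

**Proof of Theorem 3.** For (a), let h be the radius. Take p = ⌊c₁Λ⌋, with c₁ so small that h² ≤ pλ_p for large n, and take d = p/2. If ‖u‖ ≤ h, then S_p(u) ≤ h²/λ_p ≤ 2(p−d). Theorem 1 applies with G ≥ cΛ.

For (b), fix δ > 0 and an integer J, and put p_l = ⌈(1+lδ)d_∗⌉ for 1 ≤ l ≤ J. Suppose that S_{p_l}(u) > 2(p_l−p₁) for all 2 ≤ l ≤ J. Summation by parts, with λ_{p_{J+1}} read as 0, gives

$$\|u\|^2\ge\sum_{l=2}^J(\lambda_{p_l}-\lambda_{p_{l+1}})S_{p_l}(u)\ge2\sum_{l=2}^J\lambda_{p_l}(p_l-p_{l-1})\sim2c_\lambda d_*^{\,1-\alpha}\sum_{l=2}^J\frac{\delta}{(1+l\delta)^\alpha}.$$

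Choose δ small and J large, so that the last sum exceeds (1−ε)²/(α−1). For large n, every u with ‖u‖ ≤ (1−ε)h_∗ must then satisfy S_{p_l}(u) ≤ 2(p_l−p₁) for some l ≥ 2. Apply Theorem 1 to the J−1 pairs (d,p) = (p₁,p_l). For each of them,

$$G\ge c\,\Lambda^{\delta/(1+\delta)}/\log^2\Lambda .$$

The union of the resulting sets proves (b).

For (c), the choice d = ⌊d_∗⌋ gives Λ/d → ∞ and g ≤ d/Λ → 0. Resistance follows from Theorem 2. Since 2Σ_{j>d}λ_j ∼ h_∗², the radius follows from the next lemma. □

**Lemma 4.** *Under (H1), (H2), (K1) and (E), the PCA rule with d components has radius ((2+ε)Σ_{j>d}λ_j)^{1/2} for every ε > 0.*

For Brownian curves in L²[0,1], we have α = 2 and c_λ = π^{−2}, so that

$$h_*^2=\frac{\log\log(n/k)}{2\pi^2\log(n/k)}.$$

### 4.2. The Number of Principal Components

The same threshold governs consistency on clean data when no smoothness of R is assumed.

**Corollary 3.** *Let the pairs (X_i,Y_i) be independent, and assume (H2) and (E). Consider the PCA rule with d → ∞ components, where Λ/(d log d) → θ ∈ (0,∞).*

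*(a) If θ > 1/4, then R̂(X) − R(X) → 0 in probability for every response with values in a compact subset of (0,∞).*

*(b) If θ < 1/4, this convergence fails for a fixed noiseless response with values in {1,2}. Such a response exists for every rule that has hub sets.*

## 5. Conclusions

For Gaussian curves, the resistance of a translation-invariant local predictor is limited by its neighborhoods before any loss function is chosen. About 4 log(n/k)/log log(n/k) scores can be matched safely, and no kernel or semi-metric improves this number to first order. For polynomial spectra, PCA truncation at this level is optimal among resistant rules, including the constant in the radius.

These results do not conflict with the theorems of [3], which concern clean samples and smooth regression operators at a fixed curve. They are asymptotic, and the numerical constants in Theorem 1 are not intended for finite samples. Translation invariance matters: for independent data, averages over the cells of a fixed partition have no hub sets (see the domination inequality in [12], Section 1). Semi-metrics fitted on the same sample, non-Gaussian curves, and prediction at a curve that depends on the sample remain open.

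## Appendix A

We use two standard facts ([17], Chapters 4 and 5). Let π have a density on ℝ^N proportional to exp(−|x|²/2 − W(x)), with W convex. Then

$$\operatorname{Var}_\pi F\le\mathbb E_\pi|\nabla F|^2,\qquad \pi(F\ge\mathbb E_\pi F+t)\le e^{-t^2/2}\ \text{ if } F \text{ is 1-Lipschitz}. \tag{A1}$$

**Reduction of Lemmas 1 and 2 to finite dimension.** Let X and Z be independent with law μ. Both lemmas are trivial if K(X−Z) = 0 almost surely. Otherwise, let K_N(X−Z) be the conditional expectation of K(X−Z) given the first N ≥ p scores of X−Z, and define V_N from K_N by (5).

Martingale convergence gives K_N(X−Z) → K(X−Z) almost surely and in L¹. Hence e^{−V_N} → e^{−V} in L¹(μ), and V_N(±x) → V(±x) almost everywhere along a subsequence. The conditions on V in the definition of B are strict inequalities, so Fatou's lemma transfers Lemma 2 from K_N to K. Lemma 1 transfers in the same way, by applying it with a+ε and b−ε and letting ε → 0.

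We may therefore assume that μ is the standard Gaussian measure on ℝ^N, with density φ. In that case,

$$e^{-V(x)}=\varphi(x)\int K(u)\,e^{x\cdot u-|u|^2/2}\,du .$$

The logarithm of a Laplace transform is convex. Thus V is smooth and nonnegative, and

$$V(x)=|x|^2/2-W(x)\quad\text{with } W \text{ convex}. \tag{A2}$$

**Proof of Lemma 1.** Lipschitz concentration of this kind was used for norm balls in [11]. The vector v = ∇V(x) is the mean of the probability measure e^{V(x)}K(x−z)μ(dz). By Jensen's inequality and K ≤ 1,

$$e^{|v|^2}\le e^{V(x)}\int e^{v\cdot z}\mu(dz)=e^{V(x)+|v|^2/2}.$$

Hence |∇V|² ≤ 2V, and √(2V) is 1-Lipschitz. The function √V(x) − √V(z) is therefore 1-Lipschitz and centered under μ⊗μ. For a ≥ 0, (A1) bounds the product in the lemma by exp{−(√b−√a)²/2}, and √b−√a ≥ (b−a)/(2√b). For a < 0, the product is zero. □

**Proof of Lemma 2.** We may assume t ≤ d/(24√p), since otherwise the bound exceeds 1. In particular, t ≤ √p. Let Π be the projection onto the first p coordinates.

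*Step 1. Conditioning on the difference.* Under μ⊗μ, the variables u = x−z and y = (x+z)/2 are independent, with laws σ = N(0,2I) and ν = N(0,I/2). Since A = −A, the section of B at u is empty if |Πu|² > 2(p−d), and otherwise equals

$$B_u=\{y:\ u/2+y\notin A,\ u/2-y\notin A\}.$$

This set is symmetric in y. On it, the parallelogram identity gives

$$|\Pi y|^2=\tfrac12\big(|\Pi x|^2+|\Pi z|^2\big)-\tfrac14|\Pi u|^2\ge\tfrac12(p+d)-2t\sqrt p. \tag{A3}$$

Define

$$M(u)=\int e^{V(u/2+y)}\nu(dy),\qquad \pi_u(dy)=M(u)^{-1}e^{V(u/2+y)}\nu(dy).$$

The integral M(u) is finite by (A2). The definition of V gives

$$\int K(u)M(u)\,\sigma(du)=\iint K(x-z)e^{V(x)}\mu(dx)\mu(dz)=1. \tag{A4}$$

Since V(u/2+y) > L on B_u, we also have

$$\nu(F)\le e^{-L}M(u)\,\pi_u(F)\quad\text{for every Borel } F\subset B_u. \tag{A5}$$

*Step 2. The tilted laws.* By (A2), under π_u the variable x = u/2+y has a density proportional to exp(x·u − |x|²/2 − W(x)). This is an exponential family in u, and every member satisfies (A1).

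Let b(u) and Σ(u) be the mean and covariance of y under π_u, and let τ(u)² = tr(ΠΣ(u)). Then

$$0\preceq\Sigma\preceq I,\qquad Db=\Sigma-\tfrac12I,\qquad\tau\le\sqrt p. \tag{A6}$$

The derivative of τ² in a unit direction e is Cov_{π_u}(|Π(y−b)|², e·y). By (A1), the variances of these two variables are at most 4τ² and 1. Therefore

$$|\nabla\tau^2|\le2\sqrt p. \tag{A7}$$

*Step 3. Two cases in which the section is small.* Suppose first that |b(u)| ≥ t. By the symmetry of B_u and ν, and then by (A5) and (A1),

$$\nu(B_u)=2\nu\big(B_u\cap\{b(u)\cdot y\le0\}\big)\le2e^{-L}M(u)\,e^{-t^2/2}.$$

Suppose next that |b(u)| < t and τ(u)² ≤ (p+d)/2 − 10t√p. Then 𝔼_{π_u}|Πy| ≤ τ+t. Also (τ+2t)² ≤ τ² + 8t√p, so (A3) shows that |Πy| ≥ τ+2t on B_u. Hence (A5) and (A1) give ν(B_u) ≤ e^{−L}M(u)e^{−t²/2}.

By (A4), these two cases together contribute at most 2e^{−L−t²/2} to the integral in the lemma. The remaining differences with nonempty sections lie in

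$$\mathcal E=\{u:\ |b(u)|<t,\ \ 2\tau(u)^2-p>d-20t\sqrt p,\ \ |\Pi u|^2\le2p\}.$$

Since K ≤ 1, it remains to bound σ(𝓔).

*Step 4. Expanding the remaining set.* By (A6), the smooth vector field 2Πb is 1-Lipschitz and has divergence 2τ²−p. Its flow u ↦ u_s therefore consists of diffeomorphisms of ℝ^N. For u ∈ 𝓔, Gronwall's inequality gives |u_s−u| ≤ 2t(e^s−1). By (A7), the divergence at u_s is at least

$$d-20t\sqrt p-8t\sqrt p\,(e^s-1)\ge d-20t\sqrt p\,e^s .$$

Choose s₀ ≥ 0 with te^{s₀} = d/(24√p). By Liouville's formula, the Jacobian of u ↦ u_{s₀} is at least exp(ds₀ − 5d/6) on 𝓔.

The displacement lies in the range of Π and has length at most d/(12√p). Hence

$$\frac{|u_{s_0}|^2-|u|^2}4\le\frac14\Big(\frac{2\sqrt2}{12}+\frac1{144}\Big)d<\frac d6 .$$

The density of σ thus decreases by a factor of at most e^{d/6}. The image of 𝓔 has σ-measure at most 1, so a change of variables gives e^{ds₀−d}σ(𝓔) ≤ 1. Consequently,

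$$\sigma(\mathcal E)\le\big(24e\,t\sqrt p/d\big)^d\le\big(66\,t\sqrt p/d\big)^d. \qquad\square$$

**Proof of Corollary 1.** The expected fraction of altered responses is at most μ(A_n). Let ω be the total weight of the indices with X_i ∉ A_n, so that ω → 0 in probability. Given X and all the curves, the contribution of these indices to either sum in (1) has expectation at most Cω. The two sums therefore tend to M^{−1} and M^{−2}. The value M carries weight tending to 1, which also settles the median. □

**Proof of Lemma 3.** Constants in this proof depend only on a₀. Note that ρ → 0 by (K1). Let φ be the density of γ, let v_d be the volume of the unit ball, and let U be uniform on that ball.

*Step 1. The mass of an ellipsoid.* For s ≥ 0, put ψ(s) = log 𝔼e^{sU₁}. Let 𝔼_s denote expectation under the law tilted by e^{sU₁}, and put β = 𝔼_sU₁². The density of U₁ is proportional to (1−w²)^{(d−1)/2}. Integration by parts gives

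$$(d+1)\psi'(s)=s(1-\beta),\qquad(d+2)\beta=1+s\,\mathbb E_s[U_1(1-U_1^2)],$$

$$(d+3)\,\mathbb E_s[U_1(1-U_1^2)]=s\,\mathbb E_s(1-U_1^2)^2\le s .$$

It follows that

$$\beta\le\frac1d+\frac{s^2}{d^2},\qquad\psi(s)\ge\frac{s^2}{2d}-\frac{s^2}{d^2}-\frac{s^4}{4d^3}. \tag{A8}$$

Let x ∈ Ω_T and 0 < r² ≤ 24dρ. Since det Q = 1,

$$I(x,r):=\frac{\gamma\{z:|Q^{-1}(x-z)|\le r\}}{v_dr^d\varphi(x)}=\mathbb E\exp\big(r\,Qx\cdot U-\tfrac12r^2|QU|^2\big).$$

Put s = r|Qx|, so that s² ≤ Cd²ρ. Under the law tilted by exp(rQx·U), the second moment matrix of U has eigenvalue β in the direction Qx. By rotational symmetry, its other eigenvalues are at most 1/(d−1). Jensen's inequality under this law, followed by (A8), gives

$$\log I(x,r)\ge\psi(s)-\frac{r^2}2\Big(\frac{\operatorname{tr}Q^2}{d-1}+a_0^2\beta\Big)\ge\frac{r^2}{2d}\big(|Qx|^2-\operatorname{tr}Q^2\big)-C(\rho+d\rho^2).$$

The first term on the right is at least −12T√g ≥ −T² − 36g. Thus I(x,r) ≥ 2/a if C₁ is large enough.

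*Step 2. The radius.* Define r(x) by v_d r(x)^d φ(x) = ak/n. We have v_d ≥ (2/√d)^d. Also a^{2/d} → 1, because g/d → 0. For large n and |x|² ≤ 2d, it follows that

$$r(x)^2\le2\rho\cdot\frac d4\cdot2\pi e^2\le24d\rho,\qquad|\nabla r(x)|=\frac{r(x)|x|}d\le\sqrt{48\rho}\le\frac1{2a_0}.$$

Step 1 now gives γ(E(x)) ≥ 2k/n on Ω_T.

*Step 3. The overlap.* Fix z, and let F = {x ∈ Ω_T : z ∈ E(x)}. The map Ψ(x) = (x−z)/r(x) sends F into the image of the unit ball under Q. That set has volume v_d, and its points have norm at most a₀.

If Ψ(x) = Ψ(x′) with x, x′ ∈ F, then |x−x′| ≤ a₀|r(x)−r(x′)| ≤ |x−x′|/2. Hence Ψ is injective on F. Its Jacobian there is r^{−d}(1−Ψ·∇r) ≥ r^{−d}/2. Therefore

$$\gamma(F)=\frac{ak}n\int_F\frac{dx}{v_d\,r(x)^d}\le\frac{2ak}n. \qquad\square$$

**Proof of Corollary 2.** If d ≤ p = O(d), then G = d^{1−4θ+o(1)}, and Theorem 1 gives (a). For (b) and (c), use the rule (10) with w_j = 1 and d′ = ⌈d + d/log d⌉ scores. Its parameters are ρ = d^{−2θ+o(1)} and g = d^{1−4θ+o(1)}. For large n we have 24d′ρ ≤ 2(d′−d), so (11) gives resolution d. Theorem 2 gives both resistance statements. □

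**Proof of Lemma 4.** For the PCA rule, ‖u‖² = q_n(u)² + Σ_{j>d}λ_jξ_j(u)². By (11) and (K2), the first term is O(dλ_dρ) = o(Σ_{j>d}λ_j) for almost all neighbors.

For u = X−X_i, the second term has mean 2Σ_{j>d}λ_j. Its variance 8Σ_{j>d}λ_j² is negligible compared with the squared mean. It therefore exceeds (2+ε/2)Σ_{j>d}λ_j with a probability δ_n → 0.

By (3), with probability tending to 1, all neighbors lie in the q_n-ball of mass 2k/n around X. The event that X_i lies in this ball involves only the first d scores of X and X_i, so it is independent of the second term. The expected number of curves in the ball with an excessive second term is thus 2kδ_n. Since W_i ≤ C/k, their total weight tends to 0. □

**Proof of Corollary 3.** For (a), we have g → 0, so the constant a of Lemma 3 is bounded for fixed T. As in the proof of Theorem 2, outside an event of probability at most 2a₀⁴/T² + o(1), we have X ∈ Ω_T and all neighbors lie in E(X). The overlap bound then gives, for every Borel set F ⊂ 𝓗,

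$$\limsup_n\ \mathbb E\sum_iW_i(X)\mathbf 1_F(X_i)\le2a_0^4/T^2+C_T\,\mu(F). \tag{A9}$$

We finish with Stone's argument [5]. For l = 1, 2, the function R_l(x) = 𝔼[Y₁^{−l} | X₁ = x] is bounded. It is therefore within any prescribed ε of a bounded Lipschitz function, outside a set F of arbitrarily small measure. By Lemma 4, the rule has a radius tending to 0. Choosing first T and then F in (A9), we obtain Σ_i W_i(X)R_l(X_i) − R_l(X) → 0 in probability.

Given all the curves, Σ_i W_i(X)(Y_i^{−l} − R_l(X_i)) is centered and has variance at most C/k. Since R₂ is bounded away from zero, the ratio (1) converges.

For (b), the PCA rule has resolution (1−o(1))d by Theorem 2, so it has hub sets by Corollary 2(a). Now take any rule with hub sets A_n. Choose a subsequence along which Σμ(A_n) ≤ 1/2, let A be the union of these sets, and put Y_i = 1 + 1_A(X_i). Along the subsequence, R̂(X) → 2 in probability, whereas R(X) = 1 with probability at least 1/2. □
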